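# Neural Collapse without Unconstrained Features: Global Convergence of Batch-Normalized ReLU Networks Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural collapse (NC) is usually explained through the unconstrained feature model, which replaces the last-layer features by free variables and penalizes their norm. We prove the prediction of this model for actual networks. Consider a ReLU network of any depth with batch normalization, trained end to end by gradient flow with weight decay from Kaiming initialization. Suppose that its last two hidden layers are wide and the normalization constant is small. We show that, with high probability, training comes arbitrarily close to the global minimum, and that all four NC properties hold to any prescribed accuracy from some time on. The weight decay is fixed independently of the accuracy, the balanced labels are arbitrary, and the classifier acts directly on ReLU features. The result covers the mean squared error (MSE), its rescaled version, and label smoothing. The proof rests on two facts. First, the last ReLU clips nothing at stationary points, so it adds no spurious solutions to the unconstrained model. Second, the last layers reach collapse before a wide backbone can lose rank.

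## 1 Introduction

Deep classifiers are trained by a simple recipe: stack linear maps, batch normalization (BN) and ReLUs, initialize at random, and run a gradient method with weight decay. What this recipe produces is still poorly understood. One robust observation is *neural collapse* [1, 2], which consists of four properties of the last layer:

- **(NC1)** The features of each class coincide with their mean.
- **(NC2)** The centered class means form a simplex equiangular tight frame (ETF).
- **(NC3)** The classifier is proportional to the centered class means.
- **(NC4)** The network predicts the class with the nearest mean.

Most explanations use the *unconstrained feature model* [3, 4], in which the features are free variables. Its minimizers are collapsed and its other critical points are strict saddles, for the cross-entropy (CE) loss [5] and for the MSE loss [6]. The model makes two idealizations, both discussed in [6]: it removes the backbone, and it moves the weight decay from the parameters to the features. These steps are not harmless. Once several ReLU layers are restored, collapsed solutions can cease to be optimal [7].

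Several works go beyond the model. Some describe optimal or nearly optimal networks without showing that training finds them. This was done for networks with BN in [8, 9], which identify BN with weight decay as a cause of collapse, and for very deep residual networks and transformers in [10]. Others follow the training dynamics of shallow networks, in a mean-field regime [11] or on orthogonally separable data [12].

The closest work we know is that of Jacot, Súkeník, Wang and Mondelli [13]. They prove approximate NC1 for deep networks trained by gradient descent. Their networks have smooth activations, specially scaled initial weights and at least two linear layers at the end, and their weight decay tends to zero with the target error. For NC2 and NC3 they need a growing number of linear layers, together with a hypothesis such as near-optimality of the solution.

**Contributions.** We analyze ordinary BN–ReLU networks and prove near-optimality of the trained network.

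- **The unconstrained model is exact for the last layers.** Weight decay on the last BN scale acts as a penalty on the features. At every stationary point of the last layers, the ReLU is the identity on each channel in use. Such points are therefore critical points of the unconstrained model (Theorems 3.1 and 3.2).
- **A criterion for arbitrary backbones.** Below an explicit loss level, only a loss of rank in the preceding layer can prevent collapse (Theorem 3.3).
- **End-to-end global convergence.** With two wide final layers and Kaiming initialization, the criterion holds with high probability. The objective approaches its global minimum to any prescribed accuracy, and NC1–NC4 hold to a corresponding accuracy at all late times (Theorem 3.4).

Our guarantee is asymptotic in the widths and in the BN constant, and we give no explicit bounds for them. Weight decay applies to every parameter except the last two bias vectors. An example in Section 3.2 shows that the landscape changes if the last BN shift is decayed too.

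## 2 The Problem Setup

There are $K\ge2$ classes with $n$ samples each. We write $N=Kn$ and let $Y\in\mathbb R^{K\times N}$ be the one-hot labels.

We equip $\mathbb R^N$ with the inner product $\langle u,v\rangle=N^{-1}u^\top v$. A matrix $M$ with $N$ columns is viewed as the operator $M[u]=N^{-1}Mu$, whose adjoint is $w\mapsto M^\top w$. Its singular values and nuclear norm refer to this operator, and $\|M\|^2=N^{-1}\|M\|_F^2$. Parameters carry the usual Euclidean norm. The centering projections on $\mathbb R^N$ and $\mathbb R^K$ are $P$ and $Q$.

### 2.1 Batch-Normalized Networks with Weight Decay

Full-batch BN [14] with constant $\varepsilon>0$ maps the values $z\in\mathbb R^N$ of a channel to

$$\gamma\, n_\varepsilon(z)+\beta\mathbf 1,\qquad n_\varepsilon(z)=\frac{Pz}{\sqrt{\|Pz\|^2+\varepsilon}} .$$

Each channel has its own trainable scale $\gamma$ and shift $\beta$. The network is

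$$A=\big(\mathrm{BN}(UX)\big)_+\in\mathbb R^{m\times N},\qquad H=\big(\mathrm{BN}(VA)\big)_+\in\mathbb R^{d\times N},\qquad F=WH+b\mathbf 1^\top .$$

Here $X$ is either the data or the output of a trainable *trunk* of any depth. The trunk is built from dense or convolutional linear maps, each followed by BN, together with ReLUs, sums and pooling. The data enter only through the first linear map. The convolutional parts of VGG with BN and of the original ResNet have this form.

From now on $\gamma,\beta\in\mathbb R^d$ denote the parameters of the last BN. We call $\psi=(W,b,\gamma,\beta)$ the *head*. All other parameters, including $U$ and $V$, form the *backbone* $\theta$. With $\Theta=(\theta,\psi)$ and the empirical risk $\mathcal R(F)=N^{-1}\sum_i\ell(F_i,k_i)$, the training objective is

$$\mathcal L(\Theta)=f(\Theta)+\frac\lambda2\|\theta\|^2,\qquad f(\Theta)=\mathcal R(F)+\frac\lambda2\big(\|W\|^2+\|\gamma\|^2\big). \tag{1}$$

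A *slope* of the ReLU is $1$ at positive inputs, $0$ at negative inputs, and any number in $[0,1]$ at zero. A *gradient* is any convex combination of the vectors that backpropagation returns for such slopes. A *solution of the gradient flow* is an absolutely continuous curve with $\dot\Theta=-\nabla\mathcal L(\Theta)$ almost everywhere, for some gradient. This includes the Clarke subgradient flow.

We use Kaiming initialization [15]. The entries of $U,V,W$ are independent centered Gaussians of variance $2/\text{fan-in}$. In these layers the BN scales start at $1$ and the shifts at $0$, and $b=0$. We condition on the initial weights of the trunk.

**Assumption 2.1.** At initialization and with $\varepsilon=0$, all batch variances in the trunk are positive. Its output $X_0$ satisfies $\operatorname{rank}(X_0P)\ge3$, and any two columns of $X_0P$ are linearly independent.

The assumption does not involve the labels. If the data satisfy it, then so does a randomly initialized dense trunk, with high probability, when its widths are chosen successively large. Indeed, a wide random layer produces linearly independent columns (see the proof of Lemma C.1), and these satisfy the assumption again.

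### 2.2 Losses and the Unconstrained Benchmark

We call $\ell(z,k)$ *admissible* if it has the following properties:

- It is convex and analytic in $z$, and invariant under relabeling of the classes.
- It attains its minimum value $0$ at a point whose $k$-th coordinate exceeds the others.
- Either its Hessian is positive definite, or $\ell$ is invariant under $z\mapsto z+c\mathbf 1$ and its Hessian is positive definite on $\mathbf 1^\perp$.

Examples are the MSE loss $\frac12\|z-e_k\|^2$, the rescaled MSE loss considered in [6], and CE with label smoothing, minus its minimum value.

Two numbers govern our results:

$$f_\star=\inf_F\ \mathcal R(F)+\lambda\|FP\|_*,\qquad \ell_0=\inf\{\mathcal R(F):\operatorname{rank}(FP)\le K-2\}. \tag{2}$$

For $d\ge K$, the first is the optimal value of the unconstrained feature model

$$\min_{W,H,b}\ \mathcal R(WH+b\mathbf 1^\top)+\frac\lambda2\|W\|_F^2+\frac{\lambda}{2N}\|H\|_F^2. \tag{3}$$

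The second is positive for admissible losses, because $\mathcal R(F)\to0$ forces $QF$ to approach a positive multiple of $YP$. The matrix $YP$ has $K-1$ singular values equal to $K^{-1/2}$. Hence $\ell_0=1/(2K)$ for the MSE loss.

## 3 Main Theoretical Results

We first study the last layers, and then the training of the whole network.

### 3.1 Global Optimality Conditions

Let $\bar h_k$ be the class means of the columns $H_i$ of $H$, and let $h_G$ be their global mean. Put $\overline H=[\bar h_1-h_G,\dots,\bar h_K-h_G]$.

**Theorem 3.1 (Near-optimality implies collapse).** *We always have $f\ge f_\star$. Suppose that the loss is admissible and $f_\star<\ell_0$. There are $c,C>0$, depending only on $\ell,K,N,\lambda$, such that $f\le f_\star+\delta$ with $\delta\le1$ implies*

$$\frac1N\sum_i\|H_i-\bar h_{k_i}\|^2\le\frac{2\delta}\lambda,\qquad \big\|\overline H^\top\overline H-cKQ\big\|_F\le C\sqrt\delta,$$

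$$\big\|W-K^{-1/2}\overline H^\top\big\|_F^2\le\frac{2\delta}\lambda,\qquad \|Q(Wh_G+b)\|\le C\sqrt\delta .$$

*For the MSE loss, $c=K^{-1/2}-\lambda$.*

The proof is in Appendix A. The first three bounds are NC1, NC2 and NC3. Together with the fourth they give NC4. For $\delta=0$, the logits of any feature $h$ equal $K^{-1/2}\overline H^\top(h-h_G)$ up to a common constant, and the largest one belongs to the nearest class mean.

### 3.2 The Landscape of the Last Layers

Let $z_j$ be row $j$ of $VA$, and define

$$\xi_j=n_\varepsilon(z_j),\qquad \varsigma_j=\sqrt{\|Pz_j\|^2+\varepsilon},\qquad p_j=\gamma_j\xi_j+\beta_j\mathbf 1,\qquad h_j=(p_j)_+ .$$

The function $f$ depends on the backbone only through $\Xi=(\xi_1,\dots,\xi_d)$. We write $f=\Phi(\Xi,\psi)$ and let each $\xi_j$ range over the closed unit ball of $\mathbf 1^\perp$.

Let $E$ have columns $E_i=-\nabla\ell(F_i,k_i)$. Let $w_j$ be column $j$ of $W$, let $g_j=E^\top w_j$, and let $s_j\in[0,1]^N$ be slopes at $p_j$. Then

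$$\begin{aligned}
\nabla_{w_j}\Phi&=\lambda w_j-E[h_j], &\qquad \nabla_b\Phi&=-E[\mathbf 1],\\
\partial_{\gamma_j}\Phi&=\lambda\gamma_j-\langle s_j\odot g_j,\xi_j\rangle, & \partial_{\beta_j}\Phi&=-\langle s_j\odot g_j,\mathbf 1\rangle .
\end{aligned}\tag{4}$$

The gradient of $f$ in row $j$ of $V$ is $-A[G_j]/\varsigma_j$, where

$$G_j=\gamma_j\big(P(s_j\odot g_j)-\langle s_j\odot g_j,\xi_j\rangle\xi_j\big).$$

These expressions are affine in $s$, so they hold for every gradient in our sense. With $\sigma(A)=\min\{\|A[u]\|:u\perp\mathbf 1,\ \|u\|=1\}$, we obtain

$$\|\nabla_\theta f\|^2\ge\sigma(A)^2\sum_j\|G_j\|^2/\varsigma_j^2 . \tag{5}$$

We call $(\Xi,\psi)$ *stationary* if $\nabla_\psi\Phi=0$ and $G=0$ for some slopes.

**Theorem 3.2 (The last ReLU adds no spurious stationary points).** *Let $\ell$ be any differentiable convex loss, including CE. Let $d\ge1$ and $\lambda>0$. Every stationary point has the following properties.*

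1. *For each $j$, either $\gamma_j=0$ and $w_j=0$, or $p_j\ge0$. The triple $(W,HP,b+Wh_G)$ is a critical point of (3).*
2. *NC1 holds exactly.*
3. *If $\operatorname{rank}W\ge K-1$, and in particular if $\mathcal R(F)<\ell_0$, then $\Phi=f_\star$.*

The proof is in Appendix A. We add two comments.

- **Why samples cannot stay inactive.** The penalty $\gamma_j^2$ measures the variance of $p_j$. It pulls every entry toward the channel mean, including entries that receive no gradient from the loss.
- **Why the shift is not decayed.** A penalty on $\beta$ would pull these entries toward the kink instead. The equation for a channel would become $s_j\odot g_j=\lambda p_j$. For the MSE loss with $d=N$, take $p_i=ae_i$, $s_i=e_i$, $w_i=\omega Qe_{k_i}$ and $b=\mathbf 1/K$. Stationarity reduces to $\lambda\omega=a(1-a\omega)/N$ and $\lambda a=\omega(1-a\omega)(K-1)/K$. For small $\lambda$ there is a solution with $1-a\omega=\lambda\sqrt{NK/(K-1)}$. Its risk is small, yet all $N$ features are mutually orthogonal.

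### 3.3 Global Convergence of End-to-End Training

The next result makes no assumption on the widths, and it does not require the backbone to stay near its starting point.

**Theorem 3.3 (A criterion for collapse).** *Fix an admissible loss, a width $d$, numbers $\lambda,\delta,\Lambda>0$, and a level $\varphi<\ell_0$. There is a time $T$, independent of the backbone, with the following property. For every backbone architecture and every $r>0$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every solution with*

$$\|\Theta(0)\|\le r,\qquad \|\beta(0)\|\le1,\qquad f(\Theta(0))\le\varphi,\qquad \max_j\varsigma_j\le\Lambda\,\sigma(A)\ \text{ on }[0,T]$$

*satisfies*

$$f(\Theta(t))\le f_\star+\delta\ \text{ for all }t\ge T,\qquad \lim_{t\to\infty}\mathcal L(\Theta(t))\le\inf\mathcal L+\delta. \tag{6}$$

Our main theorem removes the hypotheses on the trajectory.

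**Theorem 3.4 (Neural collapse from random initialization).** *Fix an admissible loss, balanced labels, a trunk satisfying Assumption 2.1, and $\pi\in(0,1)$. There is $d_0$ such that, for all*

$$d\ge d_0,\qquad 0<\lambda\le\ell_0/d,\qquad \delta>0,$$

*there are $T$ and $m_0$ with the following property. For every $m\ge m_0$ there is $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$, then with probability at least $1-\pi$ every solution of the gradient flow satisfies (6). Moreover $f_\star<\ell_0$, so for $\delta\le1$ the four bounds of Theorem 3.1 hold at all times $t\ge T$.*

The proofs are in Appendices B and C. We discuss the statement below.

- **The weight decay is fixed.** For the MSE loss the condition is $\lambda\le1/(2Kd)$. Neither $d$ nor $\lambda$ depends on the accuracy $\delta$.
- **Comparison with kernel arguments.** Weight decay on normalized layers acts as an exponentially growing learning rate [16, 17], and the residual does not tend to zero. The usual bound on parameter movement [18] therefore covers only a short initial phase. We control the direction of the backbone up to time $T$ by showing that it dissipates energy in brief bursts. During this time the features $H$ change at leading order. Afterwards no control of the rank of $A$ is needed.
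- **Gradient descent.** Fix $m$, $\varepsilon$ and a finite $T'>T$. As the step size tends to zero, Euler polygons converge on $[0,T']$, along subsequences, to solutions of the flow [19]. Hence gradient descent with a small constant step has $f\le f_\star+2\delta$ at every iterate whose elapsed time lies in $[T,T']$.

## 4 Conclusion

We proved that end-to-end training of wide BN–ReLU networks with weight decay approaches the optimum of the unconstrained feature model, and with it neural collapse. For these networks, both idealizations in the model follow from the architecture and the dynamics.

**Towards practical widths and plain cross-entropy.** Our bounds on $m$ and $\varepsilon$ come from compactness arguments, and it is open whether polynomial widths suffice. For CE without smoothing, Theorem 3.2 still applies. However, low-rank logits can then have arbitrarily small risk, so a loss level no longer excludes the low-rank saddles. Theorem 3.4 does not cover that loss.

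# Appendices

**Notation and organization.** Appendix A treats the last layers, Appendix B proves the criterion, and Appendix C proves the main theorem. We use two standard tools.

*The chain rule* [20]. Our gradients form a conservative field. This means that along any absolutely continuous curve, for almost every $t$, we have $\frac d{dt}f=\langle\nabla f,\dot\Theta\rangle$ for every gradient at $\Theta(t)$. The same holds for $\Phi$, and also when $\varepsilon>0$ is treated as a variable. In particular $\dot{\mathcal L}=-\|\dot\Theta\|^2$ along the flow, so $\|\Theta(t)-\Theta(0)\|^2\le t\,\mathcal L(\Theta(0))$. Solutions exist locally [19], and hence for all time. They satisfy

$$\dot f=-\|\dot\psi\|^2-\|\nabla_\theta f\|^2-e,\qquad e:=\lambda\langle\theta,\nabla_\theta f\rangle. \tag{7}$$

*Tame geometry* [21]. On closed balls of parameters, our functions and their sets of gradients are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable families of nonempty sets have definable selections. Definable sets split into finitely many $C^1$ cells on which given definable maps are $C^1$. Definable functions of one variable are piecewise monotone.

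## A Proofs of Theorems 3.1 and 3.2

### A.1 Proof of Theorem 3.1

The ReLU is 1-Lipschitz, so it does not increase variance:

$$\|Ph_j\|\le\|Pp_j\|\le|\gamma_j|. \tag{8}$$

Thus $\|FP\|_*\le\sum_j\|w_j\||\gamma_j|\le\frac12(\|W\|^2+\|\gamma\|^2)$, which gives $f\ge f_\star$.

Let $J=\sqrt K\,YP$. It has $K-1$ singular values equal to $1$, and $J[h]$ is $K^{-1/2}$ times the vector of centered class means of $h$.

The convex problem defining $f_\star$ is invariant under permutations within classes and under relabeling of the classes. By averaging, it has a minimizer of the form $F_\star=cJ+c'\mathbf 1\mathbf 1^\top$. The risk alone is minimized at such a matrix with $c>0$, so convexity gives $c\ge0$. Since $f_\star<\ell_0$, we have $c\ne0$.

The residual $E_\star$ at $F_\star$ is invariant too. The first-order conditions in $c'$ and $c$ are $\langle E_\star,\mathbf 1\mathbf 1^\top\rangle=0$ and $\langle E_\star,J\rangle=\lambda(K-1)$. Hence

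$$E_\star=\lambda J,\qquad f_\star=\mathcal R(F_\star)+\langle E_\star,F_\star\rangle.$$

For the MSE loss this gives $c=K^{-1/2}-\lambda$. Since $\langle J,F\rangle=\sum_j\langle w_j,J[h_j]\rangle$, we obtain the identity

$$f-f_\star=\Big[\mathcal R(F)-\mathcal R(F_\star)+\langle E_\star,F-F_\star\rangle\Big]+\frac\lambda2\sum_j\|w_j-J[h_j]\|^2+\frac\lambda2\sum_j\big(\gamma_j^2-\|J[h_j]\|^2\big).$$

The bracket is nonnegative by convexity. By (8), the term $\gamma_j^2-\|J[h_j]\|^2$ is at least the within-class variance of $h_j$. So all three parts are nonnegative, and the first and third bounds of the theorem follow.

By admissibility, a bracket of size at most $\delta\le1$ forces $\|Q(F-F_\star)\|=O(\sqrt\delta)$. Taking class means gives

$$Q(W\bar h_k+b)=c\sqrt K\,Qe_k+O(\sqrt\delta).$$

Averaging over $k$ gives the fourth bound. Subtracting the average gives $QW\overline H=c\sqrt KQ+O(\sqrt\delta)$. Finally, $\|\overline H\|_F^2\le K\|\gamma\|^2\le2K(f_\star+1)/\lambda$. Substituting the third bound therefore gives the second. ∎

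### A.2 Proof of Theorem 3.2

We first show that every channel satisfies

$$g_j=\lambda Ph_j,\qquad \|Ph_j\|=|\gamma_j|. \tag{9}$$

Drop the index $j$. Since $E[\mathbf 1]=0$, the vector $g$ has mean zero.

If $\gamma=0$, then $h$ is constant. Thus $\lambda w=E[h]=0$ and $g=0$, so (9) holds.

Let $\gamma\ne0$. By (4) and $G=0$, we have $s\odot g=\lambda\gamma\xi$. Taking the inner product with $\xi$ shows that $\|\xi\|=1$. Hence $p$ is a nonconstant vector with mean $\beta$, and

$$s_ig_i=\lambda(p_i-\beta)\quad\text{for all }i.$$

At a smallest entry of $p$ the right side is negative. There $s_i>0$, and so $p_i\ge0$. It follows that $p\ge0$, $h=p$ and $\beta>0$.

If $s_i<1$, then $p_i=0$, and the displayed equation gives $g_i<0$. On the other hand, $\sum_i(1-s_i)g_i=0$, because $g$ and $s\odot g$ both have mean zero. Therefore $s=\mathbf 1$, which proves (9). Together with $\lambda w_j=E[Ph_j]$ and $E[\mathbf 1]=0$, this proves part 1.

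For samples $i,i'$ of the same class, (9) and convexity give

$$\lambda\|H_i-H_{i'}\|^2=\langle E_i-E_{i'},F_i-F_{i'}\rangle\le0 .$$

This proves part 2.

The columns of $E$ are now constant on classes and sum to zero, so $\operatorname{rank}E\le K-1$. Also $E[E^\top w_j]=\lambda^2w_j$ for all $j$. If $\operatorname{rank}W\ge K-1$, every nonzero singular value of $E$ therefore equals $\lambda$.

By (4) and (9), $\lambda\|w_j\|^2=\langle g_j,h_j\rangle=\lambda\gamma_j^2$. Hence, for every $F'$,

$$\Phi=\mathcal R(F)+\langle E,F\rangle\le\mathcal R(F')+\langle E,F'\rangle\le\mathcal R(F')+\lambda\|F'P\|_* .$$

So $\Phi\le f_\star$, and equality follows from (8). Finally, $\mathcal R(F)<\ell_0$ implies $\operatorname{rank}W\ge\operatorname{rank}(FP)\ge K-1$. ∎

## B Proof of Theorem 3.3

### B.1 Main Proof

Put $\varphi_1=(\varphi+\ell_0)/2$ and $\eta=\min(\delta/4,\varphi_1-\varphi)$. Let $c$ be the constant of Lemma B.1 for $\delta/4$ and $\varphi_1$. Choose $T$ so that

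$$\int_0^T\frac{c\min(1,\Lambda^{-2})}{3+2\ell_0t}\,dt>\ell_0 .$$

This choice does not involve the backbone. Next choose $T'\ge T$ with $\frac\lambda2r^2e^{-2\lambda T'}\le\eta$. By Lemma B.2, for small $\varepsilon$ we have $\int_0^{T'}|e|\,dt\le\eta$.

By (7), on $[0,T']$ we have $f\le\varphi_1$ and

$$\int_0^{T'}\big(\|\dot\psi\|^2+\|\nabla_\theta f\|^2\big)\,dt\le\ell_0. \tag{10}$$

In particular $1+\|\beta(t)\|^2\le3+2\ell_0t$.

Suppose that $f>f_\star+\delta/4$ throughout $[0,T]$. There, (5) and the hypothesis give $\|\nabla_\theta f\|\ge\|G\|/\Lambda$. Lemma B.1 and the choice of $T$ then contradict (10). So $f\le f_\star+\delta/4$ at some time in $[0,T]$, and (7) gives $f\le f_\star+\delta/2$ on $[T,T']$.

The backbone penalty satisfies $\frac d{dt}\frac\lambda2\|\theta\|^2=-\lambda^2\|\theta\|^2-e$. Thus it is at most $2\eta$ at time $T'$, and $\mathcal L(\Theta(T'))\le f_\star+\delta$. Since $\mathcal L$ is nonincreasing and $f_\star\le f\le\mathcal L$ everywhere, (6) follows. ∎

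### B.2 Supporting Lemmas

**Lemma B.1.** *For $\delta>0$ and $\varphi_1<\ell_0$, there is $c>0$ such that*

$$\|\nabla_\psi\Phi\|^2+\|G\|^2\ge\frac c{1+\|\beta\|^2}$$

*for all slopes, whenever $f_\star+\delta\le\Phi\le\varphi_1$.*

*Proof.* On this set $W$ and $\gamma$ are bounded. The entries of $\xi_j$ are at most $\sqrt N$ in absolute value. So a channel with $|\beta_j|\ge\sqrt N|\gamma_j|+1$ is active on all samples or on none.

Clip each $\beta_j$ to this threshold, and adjust $b$ so that $F$ is unchanged. In (4), only $\nabla_{w_j}\Phi$ changes, by at most $|\beta_j|\,\|\nabla_b\Phi\|$. The vectors $G_j$ do not change. It therefore suffices to find a positive lower bound for bounded $\beta$.

In that case $b$ is bounded too, after subtracting a multiple of $\mathbf 1$ if the loss is invariant under this operation. The points and their slopes then range over a compact set. The left side is continuous on this set, and it has no zero by Theorem 3.2. ∎

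For $\varepsilon=0$ the function $f$ is invariant under scaling of $\theta$, so $e=0$. The next lemma shows that this remains nearly true for small $\varepsilon$, even if some batch variances vanish along the way.

**Lemma B.2.** *Fix an architecture and $r,T',\eta,\kappa>0$. For all sufficiently small $\varepsilon$, every solution with $\|\Theta(0)\|\le r$ satisfies*

$$\int_0^{T'}|e|\,dt\le\eta,\qquad \int_{\{t\le T':\ \sigma(A)\ge\kappa\}}|\langle V,\nabla_Vf\rangle|\,dt\le\eta .$$

*Proof.* Since $\|n_\varepsilon\|\le1$, the objective is bounded on bounded sets, uniformly in $\varepsilon$. Thus the solutions stay in a fixed ball on $[0,T']$, and $\int_0^{T'}\|\nabla f\|\,dt$ is uniformly bounded. It suffices to bound both integrands on this ball by $o(1)(1+\|\nabla f\|)$ as $\varepsilon\to0$.

*One channel.* Consider a channel with weights $v$, input matrix $B$, scale $\gamma$ and BN denominator $\varsigma$. For a convolution, the columns of $B$ are the input patches. Since $Dn_\varepsilon(z)z=(\varepsilon/\varsigma^2)\,n_\varepsilon(z)$, we have

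$$\langle v,\nabla_vf\rangle=(\varepsilon/\varsigma^2)\,\gamma\,\partial_\gamma\mathcal R.$$

Also, $\nabla_vf$ lies in the range of $BP$. If $\sigma$ is the least nonzero singular value of $BP$, this gives $|\langle v,\nabla_vf\rangle|\le\varsigma\|\nabla_vf\|/\sigma$. Combining the two estimates,

$$|\langle v,\nabla_vf\rangle|\le C(\varepsilon/\sigma^2)^{1/3}(1+\|\nabla f\|). \tag{11}$$

This proves the second assertion.

*Symmetries.* Let $V_1$ be the first linear map of the network. The output is unchanged if all backbone matrices are multiplied by $a>0$ and $\varepsilon$ by $a^2$. It is also unchanged if all backbone BN parameters are multiplied by $a$ and all backbone matrices other than $V_1$ by $1/a$.

Both symmetries persist when the slopes are frozen. Differentiating them shows that every gradient satisfies

$$\langle\theta,\nabla_\theta f\rangle=-4\varepsilon\,\partial_\varepsilon f-\langle V_1,\nabla_{V_1}f\rangle .$$

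The input of $V_1$ is fixed, so (11) controls the last term.

*The derivative in $\varepsilon$.* Suppose that $|\varepsilon\,\partial_\varepsilon f|\ge c(1+\|\nabla f\|)$, with a fixed $c>0$, at some point of the ball for arbitrarily small $\varepsilon$. By definable choice, this happens along a definable $C^1$ curve $\Theta(\varepsilon)$, for all small $\varepsilon$.

If $u$ is a bounded definable function, then $\varepsilon u'(\varepsilon)\to0$. Indeed, the limit exists in the extended reals, and a nonzero limit would make $u$ unbounded. Apply this to the coordinates of $\Theta(\varepsilon)$ and to $f$ along the curve. For almost every $\varepsilon$, the chain rule gives

$$\varepsilon\,\partial_\varepsilon f=\varepsilon\frac{df}{d\varepsilon}-\langle\nabla f,\varepsilon\Theta'(\varepsilon)\rangle=o(1)(1+\|\nabla f\|).$$

This is a contradiction. ∎

## C Proof of Theorem 3.4

### C.1 Main Proof

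**Rescaling.** Put $\tilde\theta=e^{\lambda t}\theta$. Then

$$\|\tilde\theta(t)-\theta(0)\|\le\varrho(t):=\int_0^te^{\lambda u}\|\nabla_\theta f\|\,du .$$

Run the backbone with parameters $\tilde\theta$, using the BN constant $\varepsilon e^{2\lambda t}$ in the first layer and $\varepsilon e^{4\lambda t}$ in the others. We mark the resulting quantities with a tilde. The vectors $\xi_j$ are unchanged, while $\tilde A=e^{\lambda t}A$ and $\tilde\varsigma_j=e^{2\lambda t}\varsigma_j$. Hence

$$\varsigma_j/\sigma(A)\le\tilde\varsigma_j/\sigma(\tilde A). \tag{12}$$

A subscript $0$ denotes initial values, with activations computed at $\varepsilon=0$. The symbol $o(1)$ denotes deterministic quantities that tend to zero as $m\to\infty$, with $d$, $\lambda$ and $\delta$ fixed.

**Choice of parameters.** Let $T_1$ be the time in Theorem 3.3 for $\varphi=15\ell_0/16$ and $\Lambda=1$. Put $T=T_1+1$. Given $m$, take $\varepsilon_0$ so small that:

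- Theorem 3.3 applies with $r=m$.
- The rescaled BN constants are at most $m^{-4}$ on $[0,T]$.
- Lemma B.2 applies with $r=m$, $T'=T$, $\eta=e^{-2\lambda T}/m$ and $\kappa=e^{-\lambda T}$.

We have $\mathbb E\|W_0\|^2=2K$ and $\mathbb E\|W_0H_0\|^2\le2K$. Using $\varepsilon\le m^{-4}$ instead of $0$ changes the initial output by an amount that tends to zero in probability. So, for large $d$ and then large $m$, with probability at least $1-\pi/2$,

$$\|W_0\|^2\le d/2,\qquad f(\Theta(0))+1\le C_1,\qquad \|\Theta(0)\|=O(\sqrt m).$$

Because $\lambda d\le\ell_0$, the constant $C_1$ is independent of $d$, $\lambda$ and $m$. We intersect this event with those of Lemmas C.1 and C.2. The intersection has probability at least $1-\pi$ for large $m$. On it, (7) gives

$$\int_0^T\big(\|\dot\psi\|^2+\|\nabla_\theta f\|^2\big)\,dt\le C_1. \tag{13}$$

**Step 1: the objective falls below $\ell_0$.** For a constant $R$ chosen below, let $t_1$ be the first time at which

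$$\mathcal R\le\ell_0/8,\quad\text{or}\quad \varrho=R/\sqrt m,\quad\text{or}\quad t=m^{-1/2}.$$

Before $t_1$, admissibility bounds $\|E\|$ below by a positive constant. By (13), $\|\psi-\psi_0\|\le m^{-1/8}$ for large $m$. Lemma C.1 gives $\sigma(\tilde A)\ge c\sqrt m$ and $\|\tilde V\tilde A-V_0A_0\|\le CR+1$.

Apply Lemma C.2 with $R_1=CR+1$. Together with (5) and (12), it yields

$$\|\nabla_\theta f\|\ge c_2\sqrt m\quad\text{before }t_1,$$

where $c_2$ is independent of $R$, $d$ and $\lambda$. Now (13) implies $t_1\le C_1/(c_2^2m)$ and, for large $m$, $\varrho(t_1)\le2C_1/(c_2\sqrt m)$.

Choose $R=3C_1/c_2$. This fixes $d_0$ through Lemma C.2, and it rules out the last two stopping conditions. Therefore

$$f(\Theta(t_1))\le\frac{\ell_0}8+\frac\lambda2\cdot\frac{3d}2+o(1)\le\frac{15}{16}\ell_0 .$$

In particular $f_\star<\ell_0$. For large $m$ we also have $\|\beta(t_1)\|\le1$ and $\|\Theta(t_1)\|\le m$.

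**Step 2: the BN denominators stay small compared with $\sigma(A)$.** Let $\varrho_0$ be as in Lemma C.1, and let $t_2=\max\{t\le T:\varrho(t)\le\varrho_0\}$. We work on $[0,t_2]$.

The second bound in Lemma B.2 gives $\big|\|\tilde V\|^2-\|V_0\|^2\big|\le2/m$. Each row of $\dot{\tilde V}$ has the form $\tilde A[u]$ with $u\perp\mathbf 1$. By Lemma C.1,

$$|\langle V_0,\dot{\tilde V}\rangle|\le\frac{\|V_0\tilde A\|}{\sigma(\tilde A)}\,\|\dot{\tilde V}\|\le o(1)\,\|\dot{\tilde V}\| .$$

It follows that

$$\|\tilde V-V_0\|^2=\|\tilde V\|^2-\|V_0\|^2-2\langle V_0,\tilde V-V_0\rangle\le2/m+o(1)\varrho_0=o(1).$$

Hence $\|\tilde V\tilde A\|\le\|V_0\tilde A\|+\|\tilde V-V_0\|\,\|\tilde A\|=o(\sqrt m)$. By (12) and (5),

$$\max_j\varsigma_j\le o(1)\,\sigma(A),\qquad \|G\|\le o(1)\,\|\nabla_\theta f\|\qquad\text{on }[0,t_2]. \tag{14}$$

**Step 3: the backbone does not lose rank.** By (7) and (14), Lemma C.3 applies on $[0,t_2]$ with $D=\|\nabla_\theta f\|^2$. It gives

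$$\varrho(t_2)\le e^{\lambda T}\int_0^{t_2}\sqrt D\,dt=o(1).$$

Thus $t_2=T$ for large $m$, and (14) holds on all of $[0,T]$. The solution restarted at $t_1\le1$ now satisfies every hypothesis of Theorem 3.3, which proves (6). ∎

### C.2 Supporting Lemmas

**Lemma C.1 (The wide layer).** *There are $c,C,\varrho_0>0$, independent of $d$ and $m$, such that the following holds with probability tending to one as $m\to\infty$. For all $\tilde\theta$ with $\|\tilde\theta-\theta_0\|\le\varrho\le\varrho_0$, and all BN constants in $(0,m^{-4}]$,*

$$\sigma(\tilde A)\ge c\sqrt m,\qquad \|\tilde A\|\le C\sqrt m,$$

$$\|\tilde V\tilde A-V_0A_0\|\le C\sqrt m\,\varrho+1,\qquad \|V_0\tilde A\|\le o(\sqrt m).$$

*Moreover, $m^{-1}A_0^\top A_0$ converges in probability to a positive definite matrix.*

*Proof.* The rows of $A_0$ are independent copies of the bounded vector $a=(n_0(X_0^\top u))_+$, with $u$ Gaussian. Suppose that $y^\top a=0$ almost surely. Then $\sum_iy_i(u^\top x_i)_+=0$ for all $u$, where the $x_i$ are the columns of $X_0P$. The summands have kinks on distinct hyperplanes, so $y=0$, as in [18]. The law of large numbers now proves the last assertion.

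Let $\mathcal X$ be a compact neighborhood of $X_0$ on which the third singular value of $XP$ is bounded below. Near initialization, the trunk is Lipschitz in its parameters and BN constants. So for small $\varrho_0$ its output $\tilde X$ lies in $\mathcal X$, and $\|\tilde X-X_0\|\le C(\varrho+m^{-4})$.

Fix $X'\in\mathcal X$. Let $u_k$ be the rows of $U_0$, let $\zeta_k=\|PX'^\top u_k\|$, and let $A(X')$ have rows $a_k=(n_0(X'^\top u_k))_+$. Comparing the unit vectors along $(Pz,\sqrt\varepsilon)$ and $(Pz',0)$ gives

$$\|n_\varepsilon(z)-n_0(z')\|\le2\big(\|z-z'\|+\sqrt\varepsilon\big)/\|Pz'\| .$$

Write $\tilde\gamma^A_k,\tilde\beta^A_k$ for the BN parameters of the wide layer. Then

$$\|\tilde a_k-a_k\|\le|\tilde\gamma^A_k-1|+|\tilde\beta^A_k|+\frac C{\zeta_k}\Big(\|u_k\|\,\|\tilde X-X'\|+\|\tilde u_k-u_k\|+m^{-2}\Big).$$

Since the rank is at least three, $\mathbb E[(1+\|u_k\|^2)/\zeta_k^2]$ is bounded uniformly over $X'\in\mathcal X$. The maximum of $m$ independent copies of an integrable variable is $o(m)$ in probability. Squaring and summing therefore gives, with probability tending to one,

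$$\|\tilde A-A(X')\|\le C\sqrt m\,\big(\|\tilde X-X'\|+m^{-2}\big)+o(\sqrt m)\,\varrho . \tag{15}$$

Also $\|V_0\|_{\rm op}\le2$ with probability tending to one. Taking $X'=X_0$ and decreasing $\varrho_0$ proves the first three bounds.

For the fourth, apply (15) at the points of a finite $\tau$-net of $\mathcal X$. Since $V_0$ is independent of $U_0$, we have $\mathbb E\|V_0A(X')\|^2\le2d$ at each net point. Thus $\sup\|V_0\tilde A\|\le2C\tau\sqrt m+o(\sqrt m)$ with probability tending to one. As $\tau$ is arbitrary, the claim follows. ∎

**Lemma C.2 (The gradient near initialization).** *There is $c_1>0$, depending only on $X_0$ and $K$, with the following property. Given $R_1$, for all large $d$ and then all large $m$, with probability at least $1-\pi/4$,*

$$\sum_j\|G_j\|^2/\tilde\varsigma_j^{\,2}\ge c_1\|E\|^2$$

*whenever $\|\tilde V\tilde A-V_0A_0\|\le R_1$, $\|\psi-\psi_0\|\le m^{-1/8}$, and the last BN constant is at most $m^{-4}$.*

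*Proof.* For each sample $i$, fix a unit vector $z^{(i)}\perp\mathbf 1$ whose $i$-th entry is positive and whose other entries are negative and not all equal. This is possible because $N\ge4$. The vector $z^{(i)}$ is not parallel to $Pe_i$.

Fix a small $\tau>0$, depending only on these vectors and on $K$. Say that channel $j$ has type $(i,k)$ if initially $\|Pz_j-z^{(i)}\|\le\tau$ and $\|\sqrt d\,w_j-e_k\|\le\tau$.

Given $A_0$, the pairs $(z_j,\sqrt d\,w_j)$ are independent Gaussians. By Lemma C.1, their covariance converges to a nondegenerate limit. So, with probability tending to one over $A_0$, each type has conditional probability at least some constant $q>0$. For large $d$, with the stated probability, every type occurs at least $qd/2$ times.

At most $R_1^2/\tau^2$ rows of $\tilde V\tilde A$ have moved by more than $\tau$. For large $d$, at least $qd/4$ channels of each type therefore remain within $2\tau$ of their reference vectors. For such a channel, sample $i$ is the only active one, $\gamma_j\ge1/2$ and $\tilde\varsigma_j\le2$. Hence

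$$G_j=\gamma_j\,(w_j^\top E_i)\big(Pe_i-\langle e_i,\xi_j\rangle\xi_j\big),$$

and the norm of the last factor is bounded below.

For each $i$, choose $k$ with $|E_{ki}|\ge\|E_i\|/\sqrt K$. The remaining channels of type $(i,k)$ satisfy $|w_j^\top E_i|\ge\|E_i\|/(2\sqrt{Kd})$. Summing over these channels and over $i$ proves the lemma. ∎

The last lemma says that a fast variable dissipates its energy on a vanishing set of times. Results of this kind are known for vanishing-viscosity limits of smooth gradient flows [22]. We need a nonsmooth version that uses no equation for $\Xi$. Its first step follows the idea of the projection formula in [23].

**Lemma C.3 (Dissipation in bursts).** *For $T,r,\kappa>0$ there is $\eta>0$ with the following property. Let $(\Xi(t),\psi(t))$ be absolutely continuous on $[0,t_2]$, with $t_2\le T$ and $\|\psi(0)\|\le r$. Put $f(t)=\Phi(\Xi(t),\psi(t))$. Suppose that almost everywhere, for some slopes,*

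$$\dot\psi=-\nabla_\psi\Phi,\qquad \dot f=-\|\dot\psi\|^2-D-e,\qquad \|G\|\le\eta\sqrt D,$$

*where $D\ge0$ and $\int_0^{t_2}|e|\,dt\le\eta$. Then $\int_0^{t_2}\sqrt D\,dt\le\kappa$.*

*Proof.* For $\eta\le1$, the integral of $\|\dot\psi\|^2+D$ is bounded in terms of $r$. So $\psi$ stays in a fixed closed ball, and by (4) it is uniformly Lipschitz.

*An envelope identity.* Let $\mathcal C$ be the set of triples $(\psi,\Phi,\nabla_\psi\Phi)$ arising from points and slopes with $G=0$ and $\psi$ in this ball. It is compact and definable. We claim that its projection to the first two components splits into finitely many $C^1$ manifolds $M$ such that

$$\dot\phi=\langle v,\dot\psi\rangle\quad\text{whenever }(\psi,\phi,v)\in\mathcal C,\ \ (\psi,\phi)\in M,\ \ (\dot\psi,\dot\phi)\in T_{(\psi,\phi)}M. \tag{16}$$

Take a cell $M$ of the projection, and suppose that (16) fails on a subset of full dimension. By definable choice, on a relatively open subset of $M$ we can choose a violating $\Xi$ and violating slopes as $C^1$ functions of $(\psi,\phi)$.

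Along a $C^1$ curve in this subset, the chain rule gives, almost everywhere,

$$\dot\phi=\langle v,\dot\psi\rangle-\sum_j\langle\gamma_jP(s_j\odot g_j),\dot\xi_j\rangle .$$

If $\|\xi_j\|<1$, then $G_j=0$ forces $\gamma_jP(s_j\odot g_j)=0$. If $\|\xi_j\|=1$, this vector is parallel to $\xi_j$, and $\dot\xi_j\perp\xi_j$ because the norm is maximal. So the sum vanishes. By continuity, $\dot\phi=\langle v,\dot\psi\rangle$ holds everywhere on the curve, which contradicts the choice of $\Xi$.

Thus the exceptional set has smaller dimension. Removing it and using induction on the dimension proves the claim.

*Passing to the limit.* Suppose that the lemma fails along paths indexed by $\nu$, with $\eta_\nu\to0$. We may assume that their end times converge. By Cauchy–Schwarz, a short interval contributes little to $\int\sqrt{D_\nu}$. So there is a common interval on which $\int\sqrt{D_\nu}\,dt\ge\kappa/2$ for all large $\nu$.

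After passing to a subsequence, the following hold on this interval:

- $\psi_\nu\to\psi$ uniformly, and $\dot\psi_\nu\to\dot\psi$ weakly in $L^2$.
- $f_\nu$ converges pointwise to a nonincreasing function $\bar f$, by Helly's theorem.
- $D_\nu\,dt$ converges weakly to a measure $\mu$.
- $G_\nu\to0$ almost everywhere, since $\eta_\nu\sqrt{D_\nu}\to0$ in $L^2$.

For almost every $t$, all limit points of $(\psi_\nu,f_\nu,-\dot\psi_\nu)(t)$ lie in $\mathcal C$. For almost every $t$, the curve $(\psi,\bar f)$ is also differentiable, and $t$ is not isolated among the times at which the curve lies in the same manifold $M$. Its derivative is then tangent to $M$.

By (16), $\langle\dot\psi_\nu,\dot\psi\rangle\to-\bar f'$ almost everywhere. Dominated convergence and the weak convergence of $\dot\psi_\nu$ now give $\bar f'=-\|\dot\psi\|^2$ almost everywhere.

*The limiting dissipation is singular.* The energy identity and weak lower semicontinuity give

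$$\mu\le-d\bar f-\|\dot\psi\|^2\,dt$$

in the interior of the interval. The right side is the singular part of $-d\bar f$. Hence $\mu$ is singular with respect to Lebesgue measure.

For any $\tau>0$, there is therefore a relatively open set $O$ of length at most $\tau$ that carries all of $\mu$. The integral of $D_\nu$ over the closed complement of $O$ tends to zero. Applying Cauchy–Schwarz on $O$ and on its complement gives

$$\limsup_\nu\int\sqrt{D_\nu}\,dt\le C\sqrt\tau .$$

For small $\tau$ this contradicts the lower bound $\kappa/2$. ∎
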